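# Sharp Depth Bounds for Turning Nested Simplices Inside Out with Narrow Piecewise Linear Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider $r\ge2$ simplices in $R^d$, each lying in the interior of the one before. A piecewise linear network of width $d$ needs at least $r$ hidden layers to map their vertices to a nest in the opposite order. This report shows that $r$ layers suffice for every nest in general position when $d\ge13$, and for every nest of positively homothetic simplices when $d\ge2$. At width $d+1$, two hidden layers reverse a concentric homothetic nest of any length.

The same obstruction forces an $L^1$ error of order at least $1/K$ when $K$ hidden layers of width $d$ approximate a non-affine bi-Lipschitz mapping of a ball into $R^d$. For $d\ge2$, an example shows that this order cannot be improved.

## 1. INTRODUCTION

An invertible affine mapping cannot exchange the inside and the outside of a point set. A layered network can, and the number of layers required measures how quickly the network changes geometric order. This report determines that number for a family of problems in which the input, output, and hidden layers all have dimension $d$.

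Alltop (Reference 1) considers a simplex with $d$ interior points. He proves that one hidden layer cannot exchange those points with $d$ of the vertices. Under a nonparallelism hypothesis, two hidden layers can make the interior points exterior and the $d$ vertices interior. We ask how far this pair of results extends. The answer, for inputs in general position and $d\ge13$, is that $K\ge1$ hidden layers can turn a nest of $r\ge 2$ simplices inside out if and only if $r\le K$.

References 2 and 3 give later constructions for mapping finite sets. The deep constructions of Reference 2 reserve extra neurons to carry inputs and outputs, while the narrow networks of Reference 3 have depth proportional to the number of points. References 4 and 5 determine minimal widths for approximation by rectifier networks. In particular, Reference 5 implies that width $d\ge2$ suffices for $L^1$ approximation of mappings from a $d$-cube to $R^d$. Reference 6 gives efficient approximations of wide networks at width $O(d)$. These results do not determine the depth of our problem. Our construction has no spare coordinate, and each layer places a whole class of up to $(d-2)^2/8$ points.

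Several ingredients are borrowed. The convex region on which a narrow network is affine is used in Reference 4. Placing a collapsed cluster inside a simplex and then perturbing singular weights comes from Reference 1. Marking points with two parallel neurons is due to Baum (Reference 7). The slicing in Appendix C is in the spirit of Reference 5.

Section 2 fixes notation, and Section 3 describes the effect of saturation. Section 4 contains four theorems. The longer proofs appear in the appendices.

## 2. DEFINITIONS AND NOTATION

The neuron transfer function is

$$q(t)=\min(\max(t,0),1),$$

applied to each coordinate of a vector. It differs from the function $p$ of Reference 1 only by affine changes of scale. We write $t_+=\max(t,0)$.

A *square network* with $K$ hidden layers is a mapping

$$F=A_{K+1}\circ q\circ A_K\circ\cdots\circ q\circ A_1,$$

where each $A_i:R^d\to R^d$ is affine and possibly singular. There is no squashing at the output. An input is *unsaturated* in a layer if the argument of $q$ in that layer belongs to $(0,1)^d$.

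A finite set is in *general position* if every subset of at most $d+1$ points is affinely independent. Conv denotes convex hull, and Int denotes interior in $R^d$.

Let $S_1,\dots,S_r$ be disjoint finite subsets of $R^d$, with $r\ge2$, and let $X$ be their union. We say that $F$ *arranges these sets outward* if each $F(S_j)$ is the vertex set of a $d$-simplex $\Delta_j$ and

$$\Delta_j\subset \operatorname{Int}\Delta_{j+1},\qquad 1\le j<r.$$

The output positions are not prescribed or required to be in general position. When $|S_j|>d+1$, some of its points share an output. Let $D(S_1,\dots,S_r)$ be the least number of hidden layers in a square network which arranges the sets outward.

The sets form a *nest* if each is the vertex set of a $d$-simplex and $S_{j+1}\subset\operatorname{Int}\operatorname{Conv}S_j$. Arranging a nest outward turns it inside out.

A nest is *aligned* if there is a linear functional which, on each $S_j$, takes a common value at $d$ vertices, the *base*, and a smaller value at the remaining vertex, the *apex*. Every nest of positively homothetic simplices is aligned.

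**EXAMPLE 1**

Let $v_0,\dots,v_d$ be the vertices of a simplex with centroid $0$, and let $1>\rho_1>\dots>\rho_r>0$. The sets $S_j=\{\rho_jv_0,\dots,\rho_jv_d\}$ form an aligned nest.

## 3. SATURATION AND PROJECTIONS

Up to a rescaling absorbed by the next layer, a neuron can clip an affine function $\ell$ to any interval. On a bounded set it can therefore compute $\ell$ or $\ell_+$. It follows that one square layer, with affine mappings before and after it, can project a bounded set onto a closed half-space along any direction transverse to its boundary. Points already in the half-space stay fixed.

The following lemma describes what such layers cannot do.

**LEMMA 1**

Let $F$ be a square network with $K$ hidden layers, and let $U$ be the set of inputs unsaturated in every layer. Then $U$ is convex and $F$ is affine on $U$. Moreover, $F(R^d\setminus U)$ lies in a union of at most $2dK$ hyperplanes.

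**Proof**

The set $U$ is the intersection of the inverse images of $(0,1)^d$ under the affine mappings $A_i\cdots A_1$, $1\le i\le K$. On it, $F=A_{K+1}\cdots A_1$.

For $x\notin U$, let $i$ be the last layer in which $x$ is saturated. The output of that layer lies on one of the $2d$ facets of the cube. Thus $F(x)$ lies in the image of that facet under $A_{K+1}\cdots A_{i+1}$. ∎

## 4. INSIDE-OUT MAPPINGS

The first theorem shows that a single point inside $\operatorname{Conv}S_1$ forces one layer for every output simplex.

**THEOREM 1**

If $\operatorname{Conv}S_1$ contains a point of another $S_j$, then $D(S_1,\dots,S_r)\ge r$.

**Proof**

Suppose $F$ arranges the sets outward with $K\le r-1$ hidden layers. Let $z_i$ be the output of layer $i$, with $z_0(x)=x$. We show, for $0\le m\le K$, that

$$F=B_m z_{K-m}\quad\text{on }S_1\cup\dots\cup S_{r-m}\tag{1}$$

for some affine $B_m$. Any such $B_m$ is invertible, since $F(S_1)$ affinely spans $R^d$.

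For $m=0$, take $B_0=A_{K+1}$. Suppose (1) holds and $m<K$. Applying $B_m^{-1}$ to the output simplices gives

$$z_{K-m}(S_1\cup\dots\cup S_{r-m-1})\subset\operatorname{Int}\operatorname{Conv}z_{K-m}(S_{r-m})\subset(0,1)^d.$$

These points are therefore unsaturated in layer $K-m$, and (1) holds for $m+1$ with $B_{m+1}=B_mA_{K-m}$.

The induction also shows that $S_1$ is unsaturated in every layer. By Lemma 1, $F$ is affine on $\operatorname{Conv}S_1$ and maps it onto $\Delta_1$. But some point of this hull must map to a vertex of $\Delta_j$ with $j>1$, and such a vertex lies outside $\Delta_1$. ∎

The main result is that this bound is attained.

**THEOREM 2**

Suppose $d\ge13$, the set $X$ is in general position, and

$$d+1\le |S_j|\le (d-2)^2/8\qquad\text{for all }j.$$

(a) Then $D(S_1,\dots,S_r)\le r+1$.

(b) If also $|S_1|=d+1$ and $X\setminus S_1\subset\operatorname{Int}\operatorname{Conv}S_1$, then $D(S_1,\dots,S_r)=r$.

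In particular, for $d\ge13$, turning any nest of $r$ simplices in general position inside out takes exactly $r$ hidden layers.

**Outline of Proof**

In case (b), no layer is available for preliminary sorting. Layer $j$ therefore does three things at once. It wraps $S_j$ around the earlier sets, retains a projection of the later sets, and marks $S_{j+1}$ for the next layer.

All $d$ neurons are needed to give the new simplex full dimension. Each neuron that retains or marks information also contributes one vertex, through a threshold adjustment that affects only $S_j$. Appendix A gives the complete proof.

The bound of Theorem 1 is attained in low dimensions as well.

**THEOREM 3**

For every $d\ge2$ and every aligned nest, $D(S_1,\dots,S_r)=r$.

The proof is in Appendix B. The next example shows that the dependence on $r$ can disappear when each layer has one more neuron.

**EXAMPLE 2**

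Take the nest of Example 1. Let $\ell_i$ be the linear functional equal to $1$ at $v_i$ and $-1/d$ at the other vertices. For $0\le i\le d$, put

$$u_i=q(\ell_i(x)),\qquad u_i'=q\Big(1-u_i-\rho_r^{-1}\sum_{m\ne i}u_m\Big).$$

The output $\sum_i u_i'v_i$ sends $\rho_jv_i$ to $(1-\rho_j)v_i$. Thus two hidden layers of width $d+1$ turn this nest inside out for every $r$.

For solid sets, the obstruction limits the rate of approximation.

**THEOREM 4**

(a) Let $B\subset R^d$ be a closed ball, and let $f:B\to R^d$ be bi-Lipschitz and not affine. There is $c>0$ such that every square network with $K\ge1$ hidden layers satisfies

$$\int_B|F-f|\ge c/K.$$

(b) Let $d\ge2$ and

$$f(x)=(x_1+(x_1)_+,\,x_2,\dots,x_d).$$

The infimum of the $L^1$ error on $[-1,1]^d$, over square networks with $K$ hidden layers, is $\Theta(1/K)$. The constants depend on $d$.

**Remarks**

The proof is in Appendix C. Part (a) applies however smooth $f$ may be. The mapping in (b) is computed exactly on the cube by one hidden layer of $d+1$ neurons. Removing one neuron from the width therefore raises the depth needed for error $\varepsilon$ from $1$ to $\Theta(1/\varepsilon)$.

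## 5. SUMMARY

Turning a nest inside out at width $d$ costs at least one hidden layer per simplex. This cost is exact for all nests in general position when $d\ge13$, and for aligned nests when $d\ge2$. Under the hypotheses of Theorem 2(b), the same depth accommodates classes of quadratic size after the first. Whether $r$ layers suffice for every nest in general position when $2\le d\le12$ is not settled here.

## Appendix A. PROOF OF THEOREM 2

Let $g$ be an integer nearest to $(d-2)/4$, and put $k=d-2g-2$. The integer $kg$ lies between $(d-2)^2/8-1/2$ and $(d-2)^2/8$, so it equals $\lfloor(d-2)^2/8\rfloor$. Also $k\ge2$. Divide each $S_j$ into $g$ nonempty *groups* of at most $k$ points.

We choose an affine mapping $\pi:R^d\to R^k$ and call the affine functions of $\pi x$ *admissible*. The first requirement is:

**(P1)** For each nonempty $G\subset X$ with $|G|\le k$, some admissible function vanishes on $G$ and takes distinct nonzero values on $X\setminus G$.

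This holds for generic $\pi$. Indeed, suppose $x,x'\in X$ are distinct and not both in $G$. Since $k+2\le d+1$, general position shows that $x-x'$ and a basis of the direction space of $G$ are linearly independent. There are at most $k$ of these vectors, so generic $\pi$ preserves their independence. A generic admissible function vanishing on $G$ then separates all such pairs.

Property (P1) implies that any $k+1$ projected points are affinely independent.

In case (b), fix $s\in S_1$ and impose a second requirement:

**(P2)** For each $s'\in S_1\setminus\{s\}$, some admissible function is zero at $s'$, positive at $s$, and negative on the rest of $S_1$.

This is an open condition on $\pi$. To see that it can be met, note that $\pi$ may be prescribed arbitrarily on $S_1$. Send $S_1\setminus\{s\}$ to distinct points $(y,|y|^2)$ with $|y|<1$, and send $s$ to $(0,-2)$. The tangent hyperplanes of the paraboloid supply the functions. Hence (P1) and (P2) can be satisfied together.

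For $0\le j<r$, define $w_j:X\to R^{k+2}$ by

$$w_j(x)=\begin{cases}
(0,0,0),&x\in S_1\cup\dots\cup S_j,\\
(1,\pi x,1),&x\in S_{j+1},\\
(1,\pi x,0),&x\in S_{j+2}\cup\dots\cup S_r.
\end{cases}$$

A mapping $z:X\to R^d$ *carries $w_j$ within $\eta$* if some affine $\Lambda$ satisfies $|\Lambda z(x)-w_j(x)|<\eta$ throughout $X$.

**LEMMA 2**

In case (b), for every $\eta>0$, there is a layer of $d$ neurons which carries $w_1$ within $\eta$ and maps $S_1$ to $d+1$ affinely independent points.

**Proof**

For $x\in S_1$, let $e_x$ be its indicator function on $S_1$. It suffices for affine independence that the constant $1$ and the $d$ neuron outputs have linearly independent restrictions to $S_1$.

*One reference neuron.* Let $b$ be the barycentric coordinate of $s$ in the simplex $S_1$. Use the neuron $q(b)$. It restricts to $e_s$ on $S_1$, and $0<b<1$ on $X\setminus S_1$.

*The $2g$ marking neurons.* Fix $P\subset S_1$ with $|P|=2g+2$. For each group $G$ of $S_2$, the set $G\cup P$ has at most $d$ points. By general position, some affine function $v$ on $R^d$ vanishes there and nowhere else on $X$.

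An affine function $h$ can take arbitrary values on $G\cup P$. For large $M$, the neuron $q(Mv+h)$ equals $q(h)$ on that set and equals the indicator of $v>0$ on the rest of $X$. Use two such neurons, one with $h=1$ on $G$ and one with $h=0$ on $G$. Give both values in $(0,\delta)$ on $P$, where $\delta<1$.

The sum of the $g$ differences is then within $g\delta$ of the indicator of $S_2$. Each neuron's restriction to $S_1$ can be chosen from a box of dimension $2g+2$. Such a box is not contained in the span of $2g+1$ vectors. We can therefore choose these restrictions successively so that, together with $1$ and $e_s$, they are independent.

*The $k+1$ carrying neurons.* Complete these $2g+2$ functions to a basis of $R^{S_1}$ with indicators $e_{s_0},\dots,e_{s_k}$. Each $s_i$ differs from $s$. Choose $\ell_i$ as in (P2) for $s'=s_i$.

We may take the $\ell_i$ to be linearly independent. The off-diagonal entries of the matrix $(\ell_i(s_m))$ vary over an open set, and the determinant of a matrix of order $k+1$ with zero diagonal is a nonzero polynomial.

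Use the neurons

$$u_i=q\big(b+\rho(\ell_i+\delta')\big),$$

with $\delta'>0$ and $\rho>0$ small. On $S_1$ we have $u_i=e_s+\rho\delta'e_{s_i}$, which gives the required independence. Moreover,

$$\frac{u_i-q(b)}{\rho}=
\begin{cases}
\delta'e_{s_i}&\text{on }S_1,\\
\ell_i+\delta'&\text{on }X\setminus S_1.
\end{cases}$$

The $\ell_i$ form a basis of the admissible functions. Thus the layer carries $w_1$ within $\eta$ when $\delta$ and then $\delta'$ are small enough. The number of neurons is $1+2g+(k+1)=d$. ∎

**LEMMA 3**

Let $1\le j\le r$ and $\eta>0$. There is an affine $V:R^{k+2}\to R^d$ such that $u=q\circ V\circ w_{j-1}$ has the following properties.

(i) Some $d$ points of $S_j$ have linearly independent images. At every other point of $S_j$, all coordinates of $Vw_{j-1}$ are negative.

(ii) The point $V(0)$ is the centroid of the simplex with vertex set $u(S_j)$.

(iii) If $j<r$, then $u$ carries $w_j$ within $\eta$.

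**Proof**

Given an admissible $\ell$ and constants $\beta,\theta$, there is an affine function of $w_{j-1}$ equal to

$$\beta\ \text{ on the earlier sets},\qquad
\ell-\theta\ \text{ on }S_j,\qquad
\ell\ \text{ on the later sets}.$$

We first select $\ell$ and $\theta$ for each neuron. Each neuron receives a new point of $S_j$ as its *pivot*. Its output will be positive at that pivot and zero at all points of $S_j$ not yet used as pivots. Let $0<\delta<1$ be small.

*The $k+1$ carrying neurons.* The polytope $\operatorname{Conv}\pi(S_j)$ has dimension $k$. Choose $s_0,\dots,s_k\in S_j$ which project to distinct vertices.

For each $i$, consider the admissible functions with values in $(0,1)$ on $X$ and a unique maximum over $S_j$ at $s_i$. They form a nonempty open set, so we can choose linearly independent functions $\ell_0,\dots,\ell_k$ of these kinds.

Take $\theta_i=\ell_i(s_i)-\delta$. The neuron outputs $\delta$ at its pivot $s_i$, has negative argument elsewhere on $S_j$, and outputs $\ell_i$ on the later sets.

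*The $2g$ marking neurons.* Treat the groups $G$ of $S_{j+1}$ in turn. When $j=r$, use the groups of $S_1$ instead. Choose $v$ from (P1), scaled so that its distinct values on $X$ differ by at least $3$.

Use a pair of neurons with $\ell=v$ and $\ell=v+1$. On the later sets, their difference $q(v+1)-q(v)$ is the indicator of $G$.

Let $a,a'$ be the two unused points of $S_j$ with the largest values of $v$, with $v(a)>v(a')$. Choose the constants $\theta$ so that the two arguments on $S_j$ are

$$v-v(a')\qquad\text{and}\qquad v-v(a')+\delta.$$

Their pivots are $a$ and $a'$, respectively. Both arguments are negative at all other unused points. The two outputs differ by at most $\delta$ throughout $S_j$.

*One final neuron.* We have used $d-1$ pivots. Take any of the functions $v$ above, and let $a$ be the unused point where it is largest. Use the argument $v-v(a)+1$ on $S_j$, with pivot $a$.

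The matrix of outputs at the pivots is triangular with positive diagonal. At least one point of $S_j$ remains, and all remaining points have negative arguments in every neuron. This proves (i). Choose the constants $\beta$ to obtain (ii). The centroid lies in the open cube, so it is also the output on the earlier sets.

For (iii), recover $(1,\pi x)$ linearly from the carrying neurons, and add the differences of the marking pairs. This defines a linear mapping $\Lambda$ independent of $\delta$. We have $\Lambda u=w_j$ on the later sets. Also $\Lambda u=O(\delta)$ on $S_j$, and hence on the earlier sets, whose output is the centroid. Take $\delta$ small. ∎

**Proof of the Theorem**

We choose tolerances from the last layer backward, starting with $\eta_r=1$. Given $\eta_j$, take $V_j$ from Lemma 3. By continuity there is $\varepsilon_j>0$ such that every $a:X\to R^d$ with $|a-V_jw_{j-1}|<\varepsilon_j$ has these properties:

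1. The set $q(a(S_j))$ is the vertex set of a $d$-simplex. The nonpivot points still map exactly to $0$, since their arguments remain negative.
2. On the earlier sets, $q(a(x))=a(x)$ lies in the interior of that simplex.
3. If $j<r$, then $q\circ a$ carries $w_j$ within $\eta_j$.

Choose $\eta_{j-1}>0$ so that $V_j$ turns errors smaller than $\eta_{j-1}$ into errors smaller than $\varepsilon_j$.

Now construct the layers forward. Suppose $z_{j-1}$ carries $w_{j-1}$ within $\eta_{j-1}$ by means of $\Lambda$. Perturb $V_j\Lambda$ to an invertible affine mapping $A_j$, keeping

$$|A_jz_{j-1}-V_jw_{j-1}|<\varepsilon_j\quad\text{on }X.$$

Put $z_j=q\circ A_j\circ z_{j-1}$. On the earlier sets this layer acts as the invertible mapping $A_j$, so it preserves the simplices already built and their nesting. It surrounds them with the image of $S_j$ and, if $j<r$, carries $w_j$ within $\eta_j$.

In case (b), start with $z_1$ from Lemma 2. This uses $r$ layers, and Theorem 1 gives equality.

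In case (a), start with an extra layer $z_0$ carrying $w_0$ exactly. It needs $k$ neurons for $\pi x$ and a pair $q(v+1),q(v)$ for each group of $S_1$. Since $k+2g\le d$, this gives a square network with $r+1$ hidden layers. ∎

## Appendix B. PROOF OF THEOREM 3

Theorem 1 supplies the lower bound. For the construction, denote the apex of $S_j$ by $a_j$ and its base by $B_j$. A small generic perturbation $t$ of the aligning functional is injective on $X$ and orders it as

$$a_1<\dots<a_r<B_r<\dots<B_1.$$

*First layer.* Let $\tau_1<\dots<\tau_d$ be the values of $t$ on $B_1$. Compute $t$, a ramp $\sigma$ equal to $0$ on all apexes and $1$ on all bases, and the functions $(t-\tau_i)_+$ for $2\le i\le d-1$.

The functions $1$, $t$, and $(t-\tau_i)_+$ are independent on $B_1$, while $1-\sigma$ singles out $a_1$ in $S_1$. Thus the image of $S_1$ is affinely independent. For large $M$, the functional $M\sigma-t$ of the layer outputs is injective on $X$ and gives the order

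$$a_r<\dots<a_1<B_1<\dots<B_r.\tag{2}$$

*Layer $j\ge2$.* Suppose the first $j-1$ sets have been arranged outward. Suppose also that an affine functional of the current outputs, again called $t$, is injective on $X$ and gives order (2).

Put $m=t(a_j)$, and now let $\tau_1<\dots<\tau_d$ be the values on $B_j$. The values on the earlier sets lie in a closed interval $J\subset(m,\tau_1)$. Define

$$y^{(i)}=\big((\tau_i-\tau_l)_+\big)_{l=1}^{d-1},\qquad c=\sum_{i=2}^d y^{(i)}.$$

Then $y^{(1)}=0$, and $y^{(2)},\dots,y^{(d)}$ form a triangular basis of $R^{d-1}$.

Let one neuron pass $t$ without saturation. For $1\le l\le d-1$, let another clip $t$ to $[m+\delta c_l,\tau_l]$. For small $\delta>0$, all these neurons are unsaturated on $J$.

Use as coordinates $t$ and the differences between $t$ and the clipped values. The earlier sets map into $J\times\{0\}$, while $S_j$ maps to

$$(m,-\delta c),\quad(\tau_1,0),\quad(\tau_2,y^{(2)}),\ \dots,\ (\tau_d,y^{(d)}).$$

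The points other than $(\tau_1,0)$ project to the vertices of a simplex in $R^{d-1}$ containing $0$ in its interior. The barycentric weights of $0$ are proportional to $1,\delta,\dots,\delta$. Their affine hull therefore meets the first coordinate axis in a single point $(m_\delta,0)$, which lies in the relative interior of their convex hull. Moreover, $m_\delta\to m$ as $\delta\to0$.

For small $\delta$, the image of $S_j$ is consequently the vertex set of a $d$-simplex whose interior contains $(m_\delta,\tau_1)\times\{0\}$, and hence $J\times\{0\}$.

Finally, perturb the weight matrix to an invertible one. A sufficiently small perturbation preserves the strict containments, the absence of saturation on the earlier sets, and the ordering of $X$ by the first neuron. The earlier simplices undergo an invertible affine mapping. This completes the induction with $r$ layers. ∎

## Appendix C. PROOF OF THEOREM 4

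**Proof of (a)**

There is $\eta>0$ such that

$$\int_E|f-A|\ge\eta\tag{3}$$

for every affine $A$ and every measurable $E\subset B$ with $\operatorname{vol}(B\setminus E)<\eta$. Otherwise a sequence of affine mappings would converge to $f$ in measure. A subsequence would converge almost everywhere, and in particular at $d+1$ affinely independent points. Its limit would be affine, contrary to the hypothesis on the continuous mapping $f$.

Take $U$ from Lemma 1. If $\operatorname{vol}(B\setminus U)<\eta$, then (3) gives an error of at least $\eta$.

Suppose instead that $\operatorname{vol}(B\setminus U)\ge\eta$. Since $f(B)$ is bounded and $f^{-1}$ is Lipschitz, the set of $x$ for which $f(x)$ is within $\rho$ of the hyperplanes of Lemma 1 has volume at most $CK\rho$. Here $C$ depends only on $f$ and $d$.

Put $\rho=\eta/(2CK)$. Then $|F-f|\ge\rho$ on a subset of $B\setminus U$ of volume at least $\eta/2$. The error is at least $\eta^2/(4CK)$. ∎

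**Proof of (b)**

Part (a), applied to the unit ball, gives the lower bound. For the upper bound we use the projections of Section 3 in the plane $(x,y)=(x_1,x_2)$, leaving the other coordinates fixed.

Let $h=1/n$ and $0<\delta<h$. For $1\le i\le n$, let strip $i$ be the part of the square with $(i-1)h<x<ih-\delta$.

*Stacking the strips.* For $i=n,\dots,1$, project onto $x\le ih-\delta$ along $(-\delta,6)$, and then project horizontally onto $x\le(i-1)h$. These $2n$ layers fix the left half of the square. They send a point $(x,y)$ of strip $i$ to $(0,y+6(i-1))$.

*Placing the strips.* For $i=1,\dots,n-1$, put $c=2(i-1)h$. At the start of step $i$, the left half and the first $i$ strips lie in $\{x\le c,\ |y|\le1\}$. The later strips consist of points $(c,Y)$ with $Y\ge5$.

Project first onto

$$x\le c+h(2-y)/2$$

and then onto $x\le c+2h$, both times parallel to $(h,-3)$. The points already placed stay fixed. The later points move according to

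$$(c,Y)\longmapsto(c+h(Y-2),\,6-2Y)\longmapsto(c+2h,\,Y-6).$$

This establishes the conditions for the next step.

After $4n-2$ layers, a point $(x,y)$ of strip $i$ has reached $(2(i-1)h,y)$, within $2h$ of its target. On the left half the error is zero. The omitted slivers have volume $O(n\delta)$, and their outputs are bounded independently of $\delta$. Taking $\delta$ small gives total error $O(1/n)$. Additional layers can act as the identity, so the error is $O(1/K)$. ∎
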